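# Group Irrationality Without Naivety: Bayesian Social Learning With Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can fully Bayesian individuals, each of whom would learn the truth alone, become certain of a falsehood by watching one another? This paper studies $n$ myopic Bayesians who share a misspecified model of their i.i.d. signals about a binary state and repeatedly observe their neighbors' actions. With symmetric binary signals whose precision is overestimated, Berk's criterion acquires a factor of $n$. On every strongly connected network, society learns almost surely if the relative entropy of the false state exceeds $n$ times that of the true state. If it falls short, society herds on the false state forever with positive probability. For any perceived model with finitely many signals and full support, I compute the exact relative-entropy radius of misspecification that society tolerates. This radius is the same on all strongly connected networks and declines like $1/n$. On complete networks, the formula extends to forward-looking equilibria and, separately, to any finite number of states.

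**JEL Classification:** D83, D85
**Keywords:** Social learning, model misspecification, group irrationality, rational groupthink, networks

## 1 Introduction

A Bayesian with a slightly wrong model is usually safe. By Berk (1966), her beliefs settle on the state that best fits her data, and a small error does not change which state that is. Chen (2025) shows that a group need not inherit this safety. He calls it *group irrationality* when a society fails to learn a state that each member would learn in isolation.

Chen's failure has two ingredients: individuals misperceive their signals, and society pools their beliefs by a heuristic. His results place much of the blame on the heuristic, since log-linear pooling removes the problem. This leaves open whether group irrationality is a defect of naive rules or a hazard of social learning itself.

This paper shows that naivety is unnecessary. I use the standard model of long-lived Bayesians who receive a signal every period and observe their neighbors' actions (Harel et al., 2021; Huang et al., 2024). Individuals know the network, forget nothing, and make every higher-order inference their model calls for. Their only mistake concerns the distribution of signals.

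**Example 1 (Eight Learn, Nine May Not).** There are two states. Every period, each individual receives a binary signal that matches the state with probability $p^*$ and chooses the state she considers more likely. Everyone believes that the precision is $\hat p$, where $1/2<p^*<\hat p<1$. Take $p^*=0.6$ and $\hat p=0.7$.

- **Isolation.** Each individual learns the truth almost surely.
- **At most eight individuals.** Society learns the truth almost surely on every network.
- **At least nine individuals.** On every strongly connected network, with positive probability, everyone becomes certain of the false state, although 60 percent of each person's signals point to the truth.

The number nine comes from a simple formula. Let $\mathcal R(\theta)$ be the relative entropy of the true signal distribution with respect to the one perceived in state $\theta$. An individual learns when $\mathcal R(\text{false})>\mathcal R(\text{true})$. In the setting of Example 1, the dividing line for a society is

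$$\mathcal R(\text{false})=n\times\mathcal R(\text{true}).$$

With the numbers above, the ratio of the two entropies is about $8.5$. Any overestimation of precision, however small, defeats every sufficiently large strongly connected society.

The main results concern two states, myopic individuals, and arbitrary finite signal spaces. Theorem 1 gives a necessary and sufficient condition for a permanent wrong herd. It applies to complete networks and, when the perceived model is symmetric, to all strongly connected networks. Theorem 2 gives conditions for almost-sure learning. Theorem 3 needs no symmetry and determines exactly how much misspecification a strongly connected society can tolerate. The answer is the groupthink exponent of Harel et al. (2021) divided by $n$. Finally, failure need not be rare: in Example 1, with a fixed but sufficiently unfavorable prior, its probability tends to one as a complete network grows (Proposition 1).

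### 1.1 Related Literature

**Bayesian Social Learning.** Harel et al. (2021) show that correctly specified groups can sustain long, but temporary, wrong consensuses. The fixed-point equation (3) below is theirs. Huang et al. (2024) and Brandl (2025) bound the speed of learning on general networks, and Rospuskova (2026) shows that, with symmetric signals, it exceeds the speed in isolation. For binary signals, Liu (2026) identifies the groupthink exponent as the exact speed on complete networks. These papers ask how fast society learns, whereas I ask whether a misspecified society learns at all. I borrow from them the product structure of action histories. The proof of Proposition 3 adapts a change of measure from Brandl (2025). The speed estimate that I need on general networks is proved in the appendix.

**Non-Bayesian Social Learning.** Molavi et al. (2018) study heuristic pooling under correct specification. Chen (2025) adds misspecification and introduces the concept studied here. He also finds that overreaction and large groups are dangerous. His mechanism is the curvature of the pooling rule, which has no counterpart in this paper.

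**Misspecified Social Learning.** Bohren (2016), Bohren and Hauser (2021), and Frick et al. (2020, 2023) show that misperceptions can overturn social learning. Closest in spirit, Arieli et al. (2025) show that overestimating predecessors' information produces wrong herds in a sequential model. In these social learning models, no individual has enough private information to learn alone. Here everyone does.

Section 2 sets up the model, and Section 3 defines the key threshold. Section 4 characterizes long-run beliefs, and Section 5 studies robustness. Section 6 gives two extensions, and Section 7 concludes. Proofs are in Appendix A.

## 2 Model Setup

The state space is $\Theta=\{0,1\}$. Unless stated otherwise, the true state is labeled $\theta^*=1$. Individuals $i\in N=\{1,\dots,n\}$, with $n\ge2$, share a full-support prior $(\pi_0,\pi_1)$. Write $\beta=\log(\pi_1/\pi_0)$.

### 2.1 Private Learning

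At each date $t\ge1$, individual $i$ receives a signal $s_{i,t}$ from a finite set $S$. Signals are i.i.d. across individuals and dates, with true distribution $g$. It is commonly believed that in state $\theta$ they are i.i.d. with distribution $f_\theta$, where $f_0\neq f_1$. All three distributions have full support.

Let $\mathbb P$ and $\mathbb E$ refer to the true process, and let $\mathbb Q_\theta$ be the process perceived in state $\theta$. With $D$ denoting relative entropy, define

$$\xi(s)=\log\frac{f_1(s)}{f_0(s)},\qquad X_{i,t}=\sum_{u\le t}\xi(s_{i,u}),\qquad \mathcal R(\theta)=D(g\|f_\theta).$$

Private evidence $X_{i,t}$ has true drift $m=\mathbb E\xi=\mathcal R(0)-\mathcal R(1)$. Its perceived drift is $d_1=D(f_1\|f_0)$ in state 1 and $-d_0=-D(f_0\|f_1)$ in state 0.

### 2.2 Social Learning

Individual $i$ observes all past actions of a set $N_i\subset N\setminus\{i\}$. The network is commonly known. It is *complete* if everyone observes everyone else, and *strongly connected* if a chain of observations leads from each individual to every other.

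Let $L_{i,t}$ be her posterior log-odds of state 1, computed under the perceived model from her signals through date $t$ and the actions she saw before $t$. She chooses $a_{i,t}=1$ if $L_{i,t}>0$ and $a_{i,t}=0$ if $L_{i,t}<0$. Ties are broken by a commonly known deterministic rule that depends only on the actions she has seen.

### 2.3 Group Irrationality

*Correct learning* means that every posterior converges to the point mass on the true state. An isolated individual learns correctly almost surely if and only if $m>0$. Following Chen (2025), the perception is then called *consistent*.

**Definition 1.** *Group irrationality* occurs if the perception is consistent and correct learning fails. A *wrong herd* occurs if, from some date on, everyone always chooses the false state.

### 2.4 Discussion of Assumptions

**Communication.** If signals were public, the common log-odds would be $\beta+\sum_iX_{i,t}$, and consistency would suffice for learning. The friction here is that actions are coarse. Under correct specification, this friction only slows learning down.

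**Perceptions.** As is usual in this literature, individuals never question their model. Because they share it, they are right about one another's strategies.

## 3 The Weight of a Consensus

Consider the distributions proportional to $f_0^{1-\lambda}f_1^{\lambda}$. As $\lambda$ goes from 0 to 1, the mean of $\xi$ increases from $-d_0$ to $d_1$. Let $g_x$ be the one with mean $x$, and set $I_\theta(x)=D(g_x\|f_\theta)$. For the corresponding $\lambda$,

$$\log\frac{f_1(s)}{g_x(s)}=(1-\lambda)(\xi(s)-x)-I_1(x),\qquad I_0(x)=x+I_1(x).\tag{1}$$

These are the usual Cramér rate functions (Dembo and Zeitouni, 1998). Both are continuous. The function $I_0$ increases strictly from $0$ to $d_1$, and $I_1$ decreases strictly from $d_0$ to $0$. The Chernoff bounds are

$$\mathbb Q_1(X_{i,t}\le xt)\le e^{-tI_1(x)},\qquad \mathbb Q_0(X_{i,t}\ge xt)\le e^{-tI_0(x)}.\tag{2}$$

For $x>d_1$, put $I_1(x)=0$.

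**Definition 2 (Consensus Weight).** The *consensus weight* $q_n\in[0,d_1)$ is the unique solution of

$$q_n=(n-1)I_1(q_n).\tag{3}$$

The *groupthink exponent* is $\kappa_n=nI_1(q_n)=I_0(q_n)$. Let $\kappa_n'$ be the same quantity with the states exchanged, and let $\kappa_n^*=\min\{\kappa_n,\kappa_n'\}$.

To read (3), suppose that each member of a consensus on action 0 would dissent once her private evidence exceeded $qt$. In state 1, her failure to dissent has perceived probability about $e^{-tI_1(q)}$. Each of the other $n-1$ members therefore supplies evidence against state 1 at rate $I_1(q)$, and the total must equal $q$.

Since $x-(n-1)I_1(x)$ is strictly increasing, we have

$$m<q_n\iff m<(n-1)I_1(m)\qquad\text{for } m>0.\tag{4}$$

Moreover, $q_1=0$ and $q_n$ increases strictly to $d_1$. Hence $\kappa_n$ increases strictly to $d_1$, and $\kappa'_n$ increases strictly to $d_0$.

## 4 Characterization of Asymptotic Beliefs

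### 4.1 Wrong Herds

**Assumption 1.** Either the network is complete, or it is strongly connected and $\kappa_n\le\kappa'_n$.

The inequality always holds for at least one of the two possible true states. It holds for both if the perceived model is *symmetric*, meaning that a permutation of $S$ exchanges $f_0$ and $f_1$.

**Theorem 1 (Wrong Herds).** *Suppose that the perception is consistent.*

*(i) On any network, if $m\ge q_n$, a wrong herd has probability zero.*

*(ii) Under Assumption 1, if $m<q_n$, a wrong herd has positive probability. Almost surely on that event, $L_{i,t}/t\to m-q_n<0$ for every $i$.*

Because $q_n$ increases to $d_1$, a wrong herd is possible in large societies satisfying Assumption 1 whenever $0<m<d_1$. This is the case in which evidence accumulates in the right direction but more slowly than people expect.

#### 4.1.1 Proof Sketch of Theorem 1

Along a fixed history of actions, individual $i$ chooses 0 as long as $X_{i,t}$ stays below a deterministic cutoff. The proof shows that these cutoffs grow at rate $q_n$ along a herd. A random walk with smaller drift stays below them forever with positive probability.

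The difficulty is that $i$ may see only one neighbor. She might attribute his behavior to a local mistake, which would be much weaker evidence than a mistake by all of society. Two observations rule this out at the relevant exponential scale.

First, an individual who is persistently wrong is unlikely to be ignoring a neighbor who is right. Persistent mistakes therefore extend along chains of observation. Second, an individual who overrules a persistently right neighbor must find it at least as likely that the neighbor is persistently wrong. Occasional mistakes therefore extend along these chains too. So a local consensus carries the same asymptotic weight as a global one.

### 4.2 Correct Learning

**Theorem 2 (Correct Learning).** *Correct learning occurs almost surely in each of the following cases:*

*(i) the network is arbitrary and $\mathcal R(0)>n\mathcal R(1)$;*

*(ii) the network is complete and $m>q_n$.*

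For part (i), observing others can count against the true state by at most the misfit of all $n$ signal streams. The false state is always charged with at least the misfit of one's own stream. Part (ii) implies that underestimating the drift ($m\ge d_1$) is harmless on complete networks of any size.

If $g=g_m$, then $\mathcal R(\theta)=I_\theta(m)$. By (4), the two theorems then meet.

**Corollary 1 (Berk's Criterion for Groups).** *Suppose that Assumption 1 holds, $0<m<d_1$, and $g=g_m$. The last condition is automatic when $|S|=2$. If $\mathcal R(0)>n\mathcal R(1)$, correct learning occurs almost surely. If $\mathcal R(0)<n\mathcal R(1)$, then with positive probability all beliefs converge to the false state.*

In Example 1, $\mathcal R(0)\approx0.1920$ and $\mathcal R(1)\approx0.0226$.

*Remark 1.* Theorem 1(i) excludes wrong herds but does not itself prove convergence. I do not settle convergence at $m=q_n$, or on incomplete networks when $m>q_n$ and $\mathcal R(0)\le n\mathcal R(1)$. The next section does not depend on these cases.

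## 5 Group Irrationality and Learning Robustness

### 5.1 How Much Misspecification Can Society Tolerate?

**Definition 3 (Tolerance).** Fix the perceived model, the prior, the network, and the strategies. Society's *tolerance* is the supremum of all $\rho$ with the following property: for every true state $\theta^*$ and every full-support $g$ with $D(g\|f_{\theta^*})<\rho$, correct learning occurs almost surely.

An isolated individual has tolerance $\kappa_1^*=I_1(0)$, the Chernoff information. So does a society of any size with public signals.

**Theorem 3 (Exact Tolerance).** *For every perceived model, every prior, and every strongly connected network, society's tolerance equals*

$$\rho_n=\kappa_n^*/n.$$

*Group irrationality has positive probability for true distributions arbitrarily close to this radius. The sequence $\rho_n$ is strictly decreasing, and $n\rho_n\to\min\{d_0,d_1\}$.*

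Every additional member thus makes society strictly less robust. Redesigning the network does not help so long as it remains strongly connected: a directed ring is exactly as fragile as a plenary meeting. In Example 1, relative entropy is locally quadratic in $\hat p-p^*$, so the tolerable error in precision is of order $1/\sqrt n$.

### 5.2 How Likely Is Group Irrationality?

An isolated individual with a consistent perception overcomes any prior. A society may be nearly certain not to.

**Proposition 1 (Failure With High Probability).**

*(i) Suppose that Assumption 1 holds and $0<m<q_n$. As $\pi_1\to0$, the probability that nobody ever chooses the true state tends to one.*

*(ii) In Example 1, take any $1/2<p^*<\hat p<1$, a complete network, and ties broken toward action 0. There is $\bar\pi>0$ such that, for each fixed $\pi_1<\bar\pi$, the probability of a wrong herd tends to one as $n\to\infty$.*

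In part (ii), the first dissenters are those who receive an unbroken run of favorable signals. There are far fewer of them than the perceived model predicts in the true state. A large crowd reads this shortfall as overwhelming evidence for the false state.

## 6 Extensions

### 6.1 Forward-Looking Individuals

Suppose that individuals maximize the perceived expectation of $\sum_t\delta^{t-1}\mathbf 1\{a_{i,t}=\theta\}$, where $\delta\in[0,1)$ and payoffs are unobserved. Call a strategy profile *monotone* if, given the actions an individual has seen, her action is a deterministic nondecreasing function of $X_{i,t}$.

**Proposition 2.** *Fix any Nash equilibrium of the perceived game, possibly mixed. Theorems 1(i) and 2(i) hold. If the network is complete or the equilibrium is monotone, then Theorem 1(ii), Corollary 1, and Theorem 3 also hold.*

### 6.2 Multiple States

Let $\Theta$ be finite, with distinct full-support distributions $f_\theta$. Each individual myopically chooses a most likely state. Define $\kappa_n^*$ as the minimum of the groupthink exponent over ordered pairs of distinct states.

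**Proposition 3.** *Society's tolerance is at least $\kappa_n^*/n$ on every network. On the complete network it equals $\kappa_n^*/n$, and group irrationality has positive probability for true distributions arbitrarily close to this radius.*

## 7 Conclusion

Group irrationality does not require a naive pooling rule. Bayesians who expect evidence to arrive faster than it does treat the absence of dissent as informative. In a large enough group, this inference can permanently outweigh each member's own experience. With two states and myopic individuals, the resulting loss of robustness has an exact value, which depends on the size of a strongly connected society and not on its shape. Whether the same is true with many states, or in all forward-looking equilibria, is settled here only for complete networks.

## A Proofs

### A.1 Preliminaries

To cover Proposition 2, Sections A.1–A.3 allow any *$K$-responsive* profile, in which $a_{i,t}=1$ when $L_{i,t}>K$ and $a_{i,t}=0$ when $L_{i,t}<-K$. Individuals may use independent private randomization devices, whose laws are the same under all measures. Monotonicity is assumed only where stated. Myopic behavior is monotone and $0$-responsive. I write $X_t$ for a generic individual's private evidence.

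Let $M_\theta=\pi_\theta\mathbb Q_\theta$. If an event $E$ belongs to $i$'s information at date $t$ and $a_{i,t}=\theta$ on $E$, then

$$M_{1-\theta}(E)\le e^KM_\theta(E).\tag{5}$$

Splitting according to the sign of $X_{i,t}$ and using (2) and (5) gives

$$\mathbb Q_0(a_{i,t}=1)\le(1+e^{K+\beta})e^{-tI_0(0)}.\tag{6}$$

**Product structure.** Let $H$ be the infinite history of all actions and $H^t$ its first $t$ dates. For a finite or infinite history $h$, let $A_i(h)$ be the set of $i$'s signals and device values for which she reproduces her actions in $h$ when shown her neighbors' actions in $h$. Induction on dates shows that $h$ is played exactly on $\prod_iA_i(h)$.

Individual $i$'s *view* $V_i^t$ is the restriction of $H^t$ to $N_i\cup\{i\}$. The set $A_i(h^t)$ depends only on her view $v$. Hence $\{V_i^t=v\}=A_i(v)\times B_i(v)$, where $B_i(v)$ is the union of $\prod_{j\ne i}A_j(h^t)$ over histories with view $v$. For views of positive probability, Bayes' rule gives

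$$L_{i,t+1}=X_{i,t+1}-c_{i,t+1},\qquad c_{i,t+1}=-\beta+\log\frac{\mathbb Q_0(B_i(v))}{\mathbb Q_1(B_i(v))}.\tag{7}$$

Call $h$ *feasible* if all its finite segments have positive probability. By full support, this does not depend on the measure used. A *0-herd* is a feasible infinite history with finitely many 1's. There are countably many 0-herds.

Along a feasible $h$, the cutoffs $c_{i,t}$ are deterministic. Put $J_i(t)=-\log\mathbb Q_1(A_i(h^t))$. Then (7) implies

$$c_{i,t+1}\le-\beta+\sum_{j\ne i}J_j(t),\tag{8}$$

$$c_{i,t+1}+J_i(t)\ge\log M_0(H^t=h^t)-\log M_1(V_i^t=v).\tag{9}$$

**Lemma 1 (Staying Below a Line).** *For each $x>-d_0$, there is $C$ such that, for all $t$,*

$$\mathbb Q_1(X_u\le xu\text{ for all }u\le t)\ge e^{-tI_1(x)-C\sqrt t}.$$

*Proof.* It suffices to treat $x\le d_1$. Under i.i.d. draws from $g_x$, the event $-\sqrt t\le X_t-xt\le0$ has probability bounded away from zero for large $t$. Take a sequence in this event and rotate it cyclically to start just after a maximizer of $X_u-xu$ over $0\le u<t$. The rotated sequence has the same total and satisfies $X_u\le xu$ throughout.

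Sequences with both properties therefore have probability at least a constant times $1/t$. By (1), their likelihood ratio is at least $e^{-tI_1(x)-\sqrt t}$. Small $t$ is absorbed into $C$, since $\min\xi<x$. ∎

For $x>-d_0$, say that $i$ is *$x$-secure* along a 0-herd $h$ if there is $T$ such that:

- at all $t>T$, her action in $h$ is 0 and $c_{i,t}>xt+K$;
- the event $A_i(h^T)\cap\{X_{i,T}\le xT\}$ has positive probability.

**Lemma 2 (Conforming).** *If $i$ is $x$-secure, then $J_i(t)\le tI_1(x)+O(\sqrt t)$. Moreover, $A_i(h)$ has positive probability under every full-support i.i.d. law under which $\xi$ has mean less than $x$.*

*Proof.* Starting from the event in the definition, she follows $h$ as long as $X_{i,T+u}-X_{i,T}\le xu$. The first claim follows from Lemma 1. The second holds because a random walk with negative drift stays nonpositive forever with positive probability. ∎

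### A.2 The Perceived Probability of Mistakes

**Lemma 3 (Joint Mistakes).** *For any dates $t_1,\dots,t_n\ge t$,*

$$M_1(a_{i,t_i}=0\text{ for all }i)\le(ne^K+1)e^{-\kappa_nt}.$$

*The same bound holds with the states exchanged and $\kappa_n'$ in place of $\kappa_n$.*

*Proof.* By (2) and independence, the event that $X_{i,t_i}\le q_nt_i$ for all $i$ has mass at most $e^{-ntI_1(q_n)}$. By (5) and (2), for each $i$,

$$M_1(a_{i,t_i}=0,\ X_{i,t_i}>q_nt_i)\le e^Ke^{-tI_0(q_n)}.$$

Both rates equal $\kappa_n$. ∎

Define $e_t=\max_i\,[M_0(a_{i,t}=1)+M_1(a_{i,t}=0)]$.

**Lemma 4 (Ignoring a Neighbor).** *Suppose that the profile is monotone, and fix $x\in(0,d_1)$. There are numbers $\varepsilon_w\to0$, depending only on $x,K,f_0,f_1$, such that for $j\in N_k$ and $1\le w<\tau$,*

$$M_0\big(a_{k,u}=1\text{ for }\tau-w\le u\le\tau,\ a_{j,\tau-1}=0\big)\le\varepsilon_we_{\tau-1}+e^{-wI_0(x)}e_{\tau-w}.$$

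*Proof.* Partition the event according to $k$'s first $\tau-w$ signals $y$ and her view $v=V_k^{\tau-1}$. Each non-null cell has the form $\{y\}\times A\times B_k(v)$. Here $A\subset S^w$ consists of the next $w$ signals for which she keeps choosing 1. By monotonicity, $A$ is an increasing event in their $\xi$-values.

Let $Z$ be the sum of these $w$ values, and let $b=c_{k,\tau}(v)-X_{k,\tau-w}(y)$. Responsiveness gives $Z\ge b-K$ on $A$.

The cells with $b-K\ge xw$ lie in $\{a_{k,\tau-w}=1,\ Z\ge xw\}$. By independence and (2), their total $M_0$-mass is at most $e_{\tau-w}e^{-wI_0(x)}$.

For any other cell, (7) gives

$$\frac{M_0(\text{cell})}{M_1(\text{cell})}=e^b\frac{\mathbb Q_0(A)}{\mathbb Q_1(A)}=\mathbb E_{\mathbb Q_1}[e^{b-Z}\mid A]\le e^K\,\mathbb E_{\mathbb Q_1}[\min\{1,e^{xw-Z}\}\mid A].$$

By Harris's (1960) inequality, an increasing and a decreasing function of independent variables are nonpositively correlated. The ratio is therefore at most

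$$\varepsilon_w=e^K\,\mathbb E_{\mathbb Q_1}\min\{1,e^{xw-Z}\}.$$

This tends to zero because $Z/w\to d_1>x$ in $\mathbb Q_1$-probability. These cells lie in $\{a_{j,\tau-1}=0\}$, so their total $M_1$-mass is at most $e_{\tau-1}$. ∎

**Lemma 5 (Individual Mistakes).** *For each $r\in(0,\kappa_n^*)$, there is $C$ such that $e_t\le Ce^{-rt}$ for all $t$, all priors, all strongly connected networks on $N$, and all monotone $K$-responsive profiles.*

*Proof.* Suppose not. Then there is a sequence of models and dates $t$ along which $e_te^{rt}\to\infty$. In each model, replace $t$ by a maximizer of $e_ue^{ru}$ over $u\le t$. We obtain $t\to\infty$ and

$$e_{t-s}\le e^{rs}e_t\quad(0\le s<t),\qquad e^{-\kappa_n^*t}/e_t\to0.\tag{10}$$

Passing to a subsequence, we may fix the network.

**Step 1: Limit measures.** Record actions by their lag, as an array $(a_{i,t-s})_{i\in N,\,s\ge0}$. In state $\theta$, call an entry *wrong* if it differs from $\theta$, and fill dates before 1 with $\theta$. Let $\Omega_\theta$ be the set of arrays with at least one wrong entry.

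Restrict the law of the array under $M_\theta/e_t$ to $\Omega_\theta$. By (10), the set on which $i$ is wrong at lag $s$ has mass at most $e^{rs}$. Every cylinder set contained in $\Omega_\theta$ is covered by finitely many such sets. A diagonal argument therefore makes the masses of all these cylinder sets converge.

Because these cylinder sets are compact and open, the limits extend to a measure $\nu_\theta$ on $\Omega_\theta$. By the definition of $e_t$, the measures $\nu_0$ and $\nu_1$ are not both zero. By Lemma 3, (10), and a countable union over lags,

$$\nu_\theta(\text{everyone is wrong at some lag})=0.\tag{11}$$

**Step 2: Nobody is persistently wrong.** Since $r<\kappa_n<d_1$, we can choose $x\in(0,d_1)$ with $I_0(x)>r$. For $j\in N_k$, Lemma 4 and (10) give, for every $w$,

$$\nu_0(k\text{ wrong at all lags}\ge s,\ j\text{ right at lag }s+1)\le\varepsilon_we^{r(s+1)}+e^{rs}e^{-w(I_0(x)-r)}.$$

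Letting $w\to\infty$ shows that this set is null. The same holds for $\nu_1$, because $r<\kappa_n'<d_0$.

Thus, almost everywhere, if $k$ is wrong at all sufficiently large lags, so is everyone she observes. Strong connectivity and (11) yield

$$\nu_\theta(k\text{ is wrong at all sufficiently large lags})=0.\tag{12}$$

**Step 3: Nobody is ever wrong.** Let $k\in N_j$. Consider the event that $j$ chooses $1-\theta$ at lag $s$ while $k$ chooses $\theta$ at lags $s+1,\dots,s+w$. It belongs to $j$'s information at lag $s$. By (5), its $\nu_\theta$-mass is at most

$$e^K\nu_{1-\theta}(k\text{ is wrong at lags }s+1,\dots,s+w).$$

This quantity is finite, and by (12) it decreases to zero as $w\to\infty$.

Hence, almost everywhere, if $j$ is wrong at some lag, so is everyone she observes. Strong connectivity and (11) give $\nu_0=\nu_1=0$, a contradiction. ∎

Now impose Assumption 1, with a monotone profile if the network is incomplete. For every $r<\kappa_n$, there is $C$, independent of the prior, such that

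$$M_1(V_i^t=v)\le Ce^{-rt}\quad\text{whenever all date-}t\text{ actions in }v\text{ are }0.\tag{13}$$

This follows from Lemma 3 on the complete network and from Lemma 5 otherwise.

### A.3 Proof of Theorem 1

**Lemma 6 (Cutoffs Along a Herd).** *Suppose that (13) holds, and let $h$ be a 0-herd with $\mathbb Q_0(H=h)>0$. Then $c_{i,t}/t\to q_n$ for every $i$, and everyone is $x$-secure for every $x\in(-d_0,q_n)$.*

*Proof.* Fix $i$ and let $c=\liminf c_{i,t}/t$. Since $\mathbb Q_0(B_i(v))\ge\mathbb Q_0(H=h)$, (7) gives $c\ge0$. Under $\mathbb Q_0$, the set $A_i(h)$ has positive probability and $X_{i,t}/t\to-d_0$. Hence $i$ is $x$-secure for every $x\in(-d_0,c)$.

Suppose that $c<q_n$. Lemma 2, (9), and (13) give $c+I_1(x)\ge\kappa_n$ for these $x$. Letting $x\uparrow c$ yields $I_0(c)\ge I_0(q_n)$, a contradiction. So $c\ge q_n$.

Everyone is therefore $x$-secure for all $x\in(-d_0,q_n)$. Lemma 2 and (8) now give $\limsup c_{i,t}/t\le(n-1)I_1(q_n)=q_n$. ∎

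**Part (i).** If a wrong herd has positive probability, then $\mathbb P(H=h)>0$ for some 0-herd $h$. Conditional on $A_j(h)$, the variable $(X_{j,t}-mt)/\sqrt t$ still has its nondegenerate centered normal limit. Indeed, $A_j(h)$ can be approximated in probability by events involving only the device and finitely many signals, and conditioning on such events does not affect the limit.

On $A_j(h)$, we have $X_{j,t}\le c_{j,t}+K$ for all large $t$. Since the normal law has unbounded support,

$$(c_{j,t}-mt)/\sqrt t\to\infty.\tag{14}$$

The normal limit also shows that $A_j(h)\cap\{X_{j,T}\le mT\}$ has positive probability for large $T$. Thus everyone is $m$-secure. Lemma 2 and (8) give

$$c_{i,t+1}\le(n-1)I_1(m)\,t+O(\sqrt t).$$

Together with (14), this forces $m<(n-1)I_1(m)$. By (4), $m<q_n$.

**Part (ii).** By (6) and the Borel–Cantelli lemma, $H$ is $\mathbb Q_0$-almost surely a 0-herd. Some 0-herd $h$ therefore has $\mathbb Q_0(H=h)>0$. Choose $x\in(m,q_n)$. By Lemmas 6 and 2, $\mathbb P(A_i(h))>0$ for every $i$. Hence

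$$\mathbb P(H=h)=\prod_i\mathbb P(A_i(h))>0.$$

Finally, let $h$ be any 0-herd with $\mathbb P(H=h)>0$. The proof of (i) shows that everyone is $m$-secure along $h$. Since $-d_0<m$, Lemma 2 gives $\mathbb Q_0(H=h)>0$. Lemma 6, (7), and the strong law now give $L_{i,t}/t\to m-q_n$ almost surely on $\{H=h\}$. ∎

### A.4 Proof of Theorem 2

**Part (i).** This argument applies to any strategies. Let $\mathcal G_t$ be $i$'s information at date $t$, and define

$$Z^\theta_{j,t}=\prod_{u\le t}\frac{f_\theta(s_{j,u})}{g(s_{j,u})},\qquad Z_t^\theta=\prod_jZ^\theta_{j,t}.$$

Then

$$L_{i,t}=\beta+\log\mathbb E[Z_t^1\mid\mathcal G_t]-\log\mathbb E[Z_t^0\mid\mathcal G_t].$$

The positive variables $Z_t^1/\mathbb E[Z^1_t\mid\mathcal G_t]$ and $\mathbb E[Z_t^0\mid\mathcal G_t]/Z^0_{i,t}$ both have mean one. For the second, use that $Z^0_{i,t}$ is $\mathcal G_t$-measurable. By Markov's inequality and Borel–Cantelli, both are almost surely at most $t^2$ for all large $t$. Therefore

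$$\liminf_t\frac{L_{i,t}}t\ge\lim_t\frac1t\log\frac{Z_t^1}{Z^0_{i,t}}=\mathcal R(0)-n\mathcal R(1)>0.$$

**Part (ii).** Choose $x$ with $q_n<x<\min\{m,d_1\}$. Then choose $0<\varepsilon<\min\{x,m-x\}$ such that $(n-1)(I_1(x)+\varepsilon)<m$.

Under i.i.d. draws from $g_x$, the event

$$(x-\varepsilon)u\le X_u\le(x+\varepsilon)u+b\quad\text{for all }u\tag{15}$$

has probability $\eta>0$ for some large $b$. Indeed, the lower bounds hold with positive probability, and the probability of the upper bounds tends to one with $b$. By (1), the $\mathbb Q_1$-probability that (15) holds through date $u$ is at least $\eta e^{-u(I_1(x)+\varepsilon)}$.

Almost surely, there is $b'\ge0$ such that everyone's realized evidence is at least $(x+\varepsilon)\tau-b'$ at every date $\tau$. Fix such a realization, an individual $j$, and a date $t$. Put $A=A_j(H^t)$. Membership in $A$ imposes a half-line constraint on $X_\tau$ at each date, and $j$'s realized path satisfies these constraints. Define

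$$\Delta=x+\max|\xi|,\qquad b''=b+b'+\Delta,\qquad\psi(\tau)=(x-\varepsilon)\tau-b''.$$

For a path in $A$, let $\sigma\in\{0,\dots,t\}$ be the last date at which $X_\sigma\ge\psi(\sigma)$. Let $Y_\sigma$ be the set of length-$\sigma$ prefixes that arise in this way.

If $\sigma<t$, then $X_\sigma\le\psi(\sigma)+\Delta$. Replace the part of the path after $\sigma$ by any continuation whose increments satisfy (15). At each later date, the new path is at least $\psi$, and hence above the original path. It is also at most $(x+\varepsilon)\tau-b'$, and hence weakly below the realized path. It therefore satisfies every constraint and belongs to $A$.

Each $y\in Y_\sigma$ has $\mathbb Q_1(y)\ge e^{-b''}\mathbb Q_0(y)$. Thus, for every $\sigma\le t$,

$$\mathbb Q_1(A)\ge\eta e^{-b''}e^{-t(I_1(x)+\varepsilon)}\,\mathbb Q_0(Y_\sigma).$$

Since $\mathbb Q_0(A)\le\sum_\sigma\mathbb Q_0(Y_\sigma)$, we obtain

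$$\log\frac{\mathbb Q_0(A)}{\mathbb Q_1(A)}\le t(I_1(x)+\varepsilon)+O(\log t).$$

On the complete network, $B_i=\prod_{j\ne i}A_j$. So (7) gives $\liminf L_{i,t}/t\ge m-(n-1)(I_1(x)+\varepsilon)>0$. ∎

### A.5 Proof of Theorem 3

Label the true state 1, and suppose that $\mathcal R(1)<\kappa_n^*/n\le I_1(q_n)$. By (1),

$$\mathcal R(1)=D(g\|g_{q_n})+I_1(q_n)+(1-\lambda)(q_n-m),$$

so $m>q_n$. Consequently,

$$\mathcal R(0)-n\mathcal R(1)=m-(n-1)\mathcal R(1)>q_n-(n-1)I_1(q_n)=0.$$

Theorem 2(i) gives correct learning.

Conversely, label the states so that $\kappa_n\le\kappa_n'$, and let the true state be 1. Take $g=g_x$ with $0<x<q_n$. The perception is consistent, and Theorem 1(ii) gives group irrationality with positive probability. As $x\uparrow q_n$, we have $\mathcal R(1)=I_1(x)\downarrow\kappa_n^*/n$.

Finally, $\kappa_n/n=I_1(q_n)$ is strictly decreasing, and so is $\kappa'_n/n$. The limit of $n\rho_n$ follows from Section 3. ∎

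### A.6 Proof of Proposition 1

**Part (i).** Let $h$ be the history consisting only of 0's. By (5), $\mathbb Q_0(a_{i,t}=1)\le e^\beta$. Combining this with (6) and summing over $i$ and $t$ shows that $\mathbb Q_0(H=h)\ge1/2$ for sufficiently negative $\beta$. Along $h$, (7) then gives $c_{i,t}\ge-\beta-\log2$.

Choose $x\in(m,q_n)$ and $r\in(I_0(x),\kappa_n)$. By (9) and (13), $c_{i,t+1}+J_i(t)\ge rt-C'$, with $C'$ independent of $\beta$. Fix $b>0$. With $C$ from Lemma 1, choose $T$ such that

$$rt-C'-tI_1(x)-C\sqrt t>x(t+1)+b\quad\text{for all }t\ge T.$$

For sufficiently negative $\beta$, the inequality $c_{i,u}>xu+b$ holds for $u\le T$. If it holds through some $t\ge T$, then Lemma 1 gives $J_i(t)\le tI_1(x)+C\sqrt t$, so it holds at $t+1$. It therefore holds at all dates, and

$$\liminf_{\beta\to-\infty}\mathbb P(H=h)\ge\mathbb P(X_u\le xu+b\text{ for all }u)^n.$$

The right side tends to one as $b\to\infty$.

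**Part (ii).** Here $\xi=\pm\bar\xi$, where $\bar\xi=\log(\hat p/(1-\hat p))$. Let $k$ be the least integer with $\beta+k\bar\xi>0$, and put $\Lambda=k\bar\xi$. Everyone chooses 0 before date $k$. At date $k$, exactly those with $k$ favorable signals choose 1. Along a history $h$, define

$$y_j(t)=\log\frac{\mathbb Q_0(A_j(h^t))}{\mathbb Q_1(A_j(h^t))},\qquad G(t)=-\beta+\sum_jy_j(t).$$

Then $c_{i,t+1}=G(t)-y_i(t)$.

Under $\mathbb P$, the realized $y_j(k)$ are i.i.d. and bounded in absolute value by $\Lambda$. Their mean is

$$\gamma=-(p^*)^k\Lambda+\big(1-(p^*)^k\big)\log\frac{1-(1-\hat p)^k}{1-\hat p^k}.$$

As $k\to\infty$, $\gamma/\hat p^k\to1$. Choose $\bar\pi<1/2$ so that $\gamma>0$ whenever $\pi_1<\bar\pi$, and fix such a prior.

There is $\eta>0$ such that, with probability tending to one, $G(k)\ge\gamma n/2$ and each action is chosen by at least $\eta n$ individuals at date $k$. Fix such a history, and continue it with 0's forever.

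For $t\ge k$, $e^{-y_j(t)}$ is the $\mathbb Q_0$-mean of $e^{X_{j,t+1}}$ conditional on $A_j(h^t)$. Conditioning further on $X_{j,t+1}\le c_{j,t+1}$ cannot raise this mean. So $y_j(t)$ is nondecreasing. By induction, for large $n$ all later cutoffs exceed $\Lambda$ and the history is feasible.

Individuals with the same date-$k$ action have the same $y_j(t)$. Hence $-\Lambda\le y_i(t)\le\Lambda+G(t)/(\eta n)$, and so

$$c_{i,t+1}\ge(1-o(1))G(t)\quad\text{as }n\to\infty,\text{ uniformly in }t\ge k.$$

Choose $m<x<x'<x''<d_1$. I claim that, for large $n$, $G(t)\ge x't$ for all $t\ge k$. If this fails at $t$, then $t>\gamma n/(2x')$, and every $c_{j,t}$ is at most $G(t)+\Lambda\le x''t$. By (2), $\mathbb Q_1(A_j(h^t))\le e^{-tI_1(x'')}$. Since the cutoffs exceed $\Lambda$,

$$\mathbb Q_0(A_j(h^t))\ge(1-\hat p)^k\,\mathbb Q_0(X_u\le0\text{ for all }u)>0.$$

So $G(t)\ge n\,(tI_1(x'')-O(1))>x't$, a contradiction.

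Thus $G(t)\ge\max\{\gamma n/2,\,x't\}$. It follows that, for some $\eta'>0$ and all large $n$, $c_{i,t}\ge xt+\eta'n$ for every $t>k$.

Choose $\zeta>0$ with $\mathbb Ee^{\zeta(\xi-x)}\le1$. By the maximal inequality for supermartingales, the probability that anyone's evidence ever reaches the line $xt+\eta'n$ is at most $ne^{-\zeta\eta'n}$. This tends to zero. ∎

### A.7 Proof of Proposition 2

The following observation is due to Huang et al. (2024). Suppose that an individual with posterior $\mu$ on state 1 chooses 0. Her normalized continuation payoff is at most $(1-\delta)(1-\mu)+\delta$, whereas choosing 1 forever yields $\mu$. Equilibrium therefore requires $\mu/(1-\mu)\le1/(1-\delta)$. The symmetric bound holds for action 1.

Up to a null set of device values, every equilibrium is thus $K$-responsive with $K=-\log(1-\delta)$. The proof of Theorem 1(i) uses only responsiveness, and that of Theorem 2(i) places no restriction on behavior. Theorem 1(ii) uses (13) in addition, which holds if the network is complete or the profile is monotone. Corollary 1 and Theorem 3 use only Theorems 1(ii) and 2(i). ∎

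### A.8 Proof of Proposition 3

The proof of Theorem 2(i) and the first part of Section A.5 apply to each pair $(\theta^*,\theta)$. This gives the lower bound on tolerance.

For the upper bound, let the pair $(\theta^*,\theta)$ attain $\kappa_n^*$. The pairwise version of (6) shows that some history $h$, in which everyone eventually always chooses $\theta$, has $\mathbb Q_\theta(H=h)>0$.

Fix $i$, and let $E_t=A_i(h^{t-1})\setminus A_i(h^t)$ be the event that she first departs from $h$ at date $t$. Inequality (5) and Lemma 3 hold for each pair of states, with $K=0$. Since she observes the entire history, for large $t$ we have

$$\begin{aligned}\mathbb Q_\theta(E_t)\,M_\theta(H=h)&\le\sum_{\theta'\ne\theta}M_\theta(H^{t-1}=h^{t-1},\ a_{i,t}=\theta')\\&\le\sum_{\theta'\ne\theta}M_{\theta'}(H^{t-1}=h^{t-1})\le Ce^{-\kappa_n^*t}.\end{aligned}$$

For the minimizing pair, take $g=g_x$ with $x$ just below $q_n$. Choose $r$ such that $D(g\|f_\theta)=I_0(x)<r<\kappa_n^*$. Let $\mathbb P_T$ draw $i$'s first $T$ signals from $f_\theta$ and her later signals from $g$. Let $W_t$ be its likelihood ratio with respect to $\mathbb Q_\theta$ through date $t$. Then

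$$\mathbb P_T(A_i(h))\ge\mathbb Q_\theta(A_i(h^T))-\mathbb P_T(W_t>e^{rt}\text{ for some }t>T)-\sum_{t>T}e^{rt}\,\mathbb Q_\theta(E_t).$$

The first term is at least $\mathbb Q_\theta(H=h)$. The second is the probability that a fixed random walk with negative drift ever exceeds $rT$, so it vanishes as $T\to\infty$. The third is the tail of a convergent series.

Thus $\mathbb P_T(A_i(h))>0$ for large $T$. Since $\mathbb P_T$ is equivalent to the true law of $i$'s signals, independence gives $\mathbb P(H=h)>0$, and learning fails on this event.

As $x\uparrow q_n$, $D(g\|f_{\theta^*})$ decreases to $\kappa_n^*/n<\kappa_1^*$. The lower bound on tolerance, applied to a single individual, shows that for $x$ close to $q_n$ each individual would learn alone. ∎
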